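# Exact Simulation and Efficient Estimation of Dynamic Discrete Choice Models with Many Interacting Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logit dynamic discrete choice models in which one agent controls $d$ interacting modules, such as machines, stores or export markets. The state has dimension $d$, the number of joint actions is exponential in $d$, and the value function is not separable. Suppose the total interaction felt by each module is below a threshold that does not depend on $d$. We prove that (i) the optimal joint action can be simulated *exactly* in expected time $O(d)$, (ii) the anchored value function and the likelihood score have unbiased simulators of linear cost, and (iii) an estimator asymptotically equivalent to full-solution maximum likelihood can be computed in expected time $O(N\log^2N)$, where $N$ counts the observed module decisions. The only dynamic programs to be solved are those of isolated modules. The interaction graph is arbitrary, no smoothness in the state is assumed, and one agent observed once suffices as $d\to\infty$. With a renewal action, all bounds are uniform in the discount factor. In a sunk-cost model the threshold is optimal up to a constant factor, unless NP = RP.

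## 1 Introduction

Dynamic discrete choice (DDC) models often become high-dimensional because one firm makes many linked decisions. A fleet manager saves on labor by overhauling several engines together. A retailer's stores share distribution costs. With $d$ binary decisions there are $2^d$ joint actions, so one direct evaluation of the Bellman operator at one state is already infeasible. The algorithms of Rust [1987] and Aguirregabiria and Mira [2002] need many such evaluations. Applied work therefore usually treats the decisions as independent, which removes the linkages from the model.

Nguyen [2026] proposes to recover efficient estimation in high dimensions with a neural network for the value function. His estimator, NNES, is tested on two and four independent replacement problems, where it nearly matches an oracle that solves the problems one at a time. Its theory keeps the dimension fixed and assumes an approximation rate of $o(n^{-1/4})$. Its algorithm sums over all joint actions. The experiment thus raises a question that the theory does not answer. When the modules are numerous and do interact, can one have the precision of maximum likelihood at roughly the cost of that oracle?

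We show that one can, if the interactions are weak. Their strength need not shrink with $d$, so the optimal joint policy may be almost singular with respect to the policy that ignores them. Our method does not approximate the value function. It writes the contribution of a single module as an integral of expected payoffs, using the envelope property behind the zero Jacobian of Aguirregabiria and Mira [2002]. Simulating this integral requires optimal future decisions, which in turn require further simulations. We arrange the recursion so that it dies out after meeting a bounded expected number of modules.

### 1.1 Contributions

1. **Exact simulation in linear time.** Theorem 4.2 gives exact draws from the optimal infinite-horizon policy at expected cost $O(d)$, the same order as for independent modules. It also gives unbiased draws of the anchored value function.

2. **Efficient estimation in nearly linear time.** Theorem 4.3 attains the likelihood efficiency bound without a first-stage estimator or an approximation rate. The dimension may grow at any speed relative to the number of agents.

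3. **A matching lower bound.** Theorem 5.1 shows that, in a sunk-cost model, simulation becomes NP-hard when the interaction exceeds our threshold by a constant factor.

### 1.2 Outline

Section 2 sets up the model and reviews related methods. Section 3 constructs the simulator, and Section 4 states the main results. Section 5 gives the lower bound. Proofs are in the appendices.

## 2 Model and Notation

**Environment.** Module $j\in\{1,\dots,d\}$ has a state $x_j$ in a standard Borel space and an action $a_j$ in a set $\mathcal A_j$ of at most $J$ elements. The agent receives

$$u(x,a)=\sum_{j=1}^d u_j(x_j,a_j)+\sum_S w_S(x_S,a_S) \tag{1}$$

plus an i.i.d. mean-zero type-I extreme value shock for each joint action. The second sum runs over sets of modules with $2\le|S|\le m$. All payoffs are bounded and measurable.

**State dynamics.** Given $(x,a)$, the next states are independent with known laws $f_j(\cdot\mid x_j,a_j)$. All primitives may also depend, with any strength, on an observed aggregate state $z$ that follows a known exogenous Markov chain. We suppress $z$ in the notation. Bounds are understood to hold for every $z$, and each simulated future draws its own path of $z$.

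**Value function and choice probabilities.** For $\beta\in[0,1)$,

$$V^*(x)=\log\sum_a e^{u(x,a)+\beta\mathbb E[V^*(x')\mid x,a]},\qquad P^*(a\mid x)=e^{u(x,a)+\beta\mathbb E[V^*(x')\mid x,a]-V^*(x)} .$$

The same probabilities arise if each module has its own extreme value shocks, revealed when its turn comes within the period.

**Isolated modules.** Let $V_j$ and $P_j^0$ be the value function and choice probabilities of module $j$ alone. Put $P^0=\prod_jP^0_j$ and $w=\sum_Sw_S$. Since $u_j+\beta\mathbb EV_j=V_j+\log P_j^0$, the difference $v=V^*-\sum_jV_j$ solves

$$v(x)=\log\sum_aP^0(a\mid x)\,e^{w(x,a)+\beta\mathbb E[v(x')\mid x,a]}, \tag{2}$$

and $P^*(a\mid x)$ is proportional to the summand.

**Cost.** One *operation* is an arithmetic step, a standard random draw, one transition of a module or of $z$, or one evaluation of $V_j$, $P_j^0$, a payoff term or its parameter gradient. Drawing a set $S\ni j$ from a fixed table also counts as one operation. We thus take the solutions of the isolated modules as given. For finite module states they are lookup tables.

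### 2.1 Primitive Assumptions

**Assumption 1 (Renewal and inertia).** *There are $\eta\in[0,1/2]$ and $\nu\in[\delta,1]$, where $\delta:=1-\beta(1-\eta)$, such that for every $j$:*

*(a) if $\eta>0$, there is an action $r_j$ for which $f_j(\cdot\mid x_j,r_j)$ does not depend on $x_j$ and $P_j^0(r_j\mid x_j)\ge\eta$ for all $x_j$;*

*(b) at every $x_j$ some action $\bar a_j(x_j)$, called the default, has $P_j^0(\bar a_j\mid x_j)\ge1-\nu$.*

Every model satisfies Assumption 1 with $\eta=0$ and $\nu=1$. Other values only improve the threshold below. The number $1/\delta$ is an effective horizon, and $\delta\ge\eta$ for every $\beta$. In the replacement model of Nguyen [2026], $V_j$ decreases in mileage. One may therefore take $\eta=1/(1+e^{c_{\rm rep}})$, with $c_{\rm rep}$ the largest replacement cost, whatever the discount factor.

**Assumption 2 (Weak interaction).** *There are known bounds $|w_S|\le\bar w_S$ with*

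$$\lambda:=\max_j\sum_{S\ni j}\bar w_S\le c\,\delta^2/\nu ,$$

*where $c>0$ is a constant, fixed in Appendix A.2, that depends only on $m$.*

The assumption does not restrict the graph. A module may have a few neighbors, or interact with all others at strength of order $1/d$. A group of strongly linked decisions can be treated as one module.

### 2.2 Comparison with Existing Methods

**General Monte Carlo methods.** Rust [1997] obtains dimension-free rates with random grids. Bray [2022] shows that this requires almost all state variables to be nearly i.i.d.; see also Rawat and Rust [2026]. The planners of Grill et al. [2019], Beck et al. [2025] and Meunier et al. [2025] allow any state space. Their bounds grow with the number of actions or exponentially with the range of payoffs, and so are exponential in $d$ here.

**Structured models.** Diamond and Gilbert [2026] decompose a DDC model exactly when interactions stay inside fixed groups. Alfaro-Ureña et al. [2023] use complementarities to bound optimal export decisions. The closest theory concerns networked Markov decision processes [Qu et al., 2022; Zhang et al., 2023]. It allows interacting transitions, which we do not, and it truncates policies to graph neighborhoods. For the entropy-regularized optimum at a fixed discount factor, Zhang et al. obtain an error that decays polynomially in the radius. The cost is exponential in the size of the neighborhood. Our simulator has no error, and its cost does not depend on the graph.

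**Borrowed ideas.** We use action-by-action unfolding [Bertsekas, 2021], splitting [Nummelin, 1978], path sampling [Gelman and Meng, 1998] and Poisson acceptance tests [Beskos et al., 2006]. Removing one module is a cavity argument, as in Gamarnik et al. [2014]. Evaluating only the relevant variables follows the exact samplers of Ferrari et al. [2002] and Anand and Jerrum [2022]. Those samplers start from explicit conditional probabilities, whereas ours depend on an unknown solution of a Bellman equation. Bravyi et al. [2008] prove an analogous tractability result for weakly interacting quantum spins, which is a linear eigenvalue problem. Our estimator combines likelihood-ratio derivatives [Glynn, 1990] with simulated scores [Hajivassiliou and McFadden, 1998].

## 3 The Exact Simulator

### 3.1 An Augmented Model

We embed (2) in a larger model in three steps.

**Splitting.** If $\eta>0$, add to $\mathcal A_j$ a copy $\dagger$ of $r_j$ with the same payoffs and transition. Define reference probabilities by $\pi_j(\dagger\mid x_j)=\eta$ and $\pi_j(r_j\mid x_j)=P_j^0(r_j\mid x_j)-\eta$. In all other cases $\pi_j=P_j^0$.

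**Weights.** Give each module a weight $s_j\in[0,1]$ and multiply $w_S$ by $\prod_{k\in S}s_k$. A weight stays fixed until its module plays $\dagger$, and equals one from the next period on.

**Sequential moves.** Within a period, the modules move in the order $1,\dots,d$. A *configuration* $\omega$ at stage $j$ lists $(x_k,s_k)$ for all $k$. For $k\le j$ it also lists the action $a_k$ and next period's weight $s_k'\in[0,1]$. If $\omega$ is at stage $j-1$, then $\omega a$ appends the action $a$ of module $j$, with $s_j'=1$ if $a=\dagger$ and $s_j'=s_j$ otherwise.

Let $G$ be the unique bounded solution of

$$G(\omega)=\begin{cases}\log\sum_a\pi_j(a\mid x_j)e^{G(\omega a)}&\text{at stage }j-1<d,\\[3pt] \sum_Sw_S(x_S,a_S)\prod_{k\in S}s_k+\beta\,\mathbb E[G(x',s')\mid x,a]&\text{at stage }d,\end{cases} \tag{3}$$

and put $p(a\mid\omega)=\pi_j(a\mid x_j)e^{G(\omega a)-G(\omega)}$. When all weights equal one, $G=v$ at stage 0. Successive draws from $p$, with $\dagger$ read as $r_j$, then have joint law $P^*$.

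Let $\omega^{j,\sigma}$ be $\omega$ with the listed weights of module $j$ multiplied by $\sigma$. The *contribution* of module $j$ is

$$h_j(\omega)=G(\omega)-G(\omega^{j,0}).$$

Start the model from $\omega^{j,\sigma}$ and number the current period 0. Let $\chi_t\in[0,1]$ be the derivative in $\sigma$ of module $j$'s weight in period $t$, holding the actions fixed. It is zero if the module plays $\dagger$ in any of the periods $1,\dots,t-1$.

**Proposition 1 (Contribution of one module).**

*(a) $G(\omega^{j,0})$ does not depend on the state or action of module $j$. Hence, at stage $j-1$,*

$$p(a\mid\omega)\propto\pi_j(a\mid x_j)\,e^{h_j(\omega a)}. \tag{4}$$

*(b) If $\mathbb E_\sigma$ refers to play under $p$ from $\omega^{j,\sigma}$, then*

$$h_j(\omega)=\int_0^1\mathbb E_\sigma\Big[\sum_{t\ge0}\beta^t\chi_t\sum_{S\ni j}w_S(x_{S,t},a_{S,t})\prod_{k\in S\setminus j}s_{k,t}\Big]d\sigma . \tag{5}$$

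*Proof.* See Appendix A.1. □

**Intuition.** Formula (5) contains only the payoffs that touch module $j$, so its size does not grow with $d$. The reactions of all other modules drop out by the envelope property. The sum stops when the weight is reset, so under renewal its size also stays bounded as $\beta\to1$.

### 3.2 Two Recursive Routines

Put $\lambda_*=2c\delta^2/\nu$. Add singleton terms $w_{\{j\}}=0$, with bounds $\bar w_{\{j\}}\ge\lambda_*/2$ chosen so that $\sum_{S\ni j}\bar w_S=\lambda_*$ for every $j$. Everything up to Theorem 4.2 also holds for nonzero singleton terms within these bounds. Define

$$b=\frac{6\lambda_*}{\delta},\qquad\eta'=\eta e^{-4b},\qquad\delta'=1-\beta(1-\eta'),\qquad H=1+\frac{\beta}{\delta'},\qquad\rho_t=\frac{\beta^t(1-\eta')^{(t-1)^+}}{H}.$$

The $\rho_t$ sum to one over $t\ge0$. We take $c\le1/384$, so that $b\le12c\le1/32$. Then

$$\delta'\ge\delta/2,\qquad1/\delta'\le H\le3/\delta,\qquad\rho_t\le2\delta'(1-\delta')^t. \tag{6}$$

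The routine Move will draw from $p(\cdot\mid\omega)$. The routine Probe will return a sign with mean $h_j(\omega)/b$. Each call uses fresh random numbers.

**Algorithm 1: Move$(\omega)$**, for $\omega$ at stage $j-1$.

Let $\bar a=\bar a_j(x_j)$ and $\tilde\pi(a)\propto\pi_j(a\mid x_j)e^{2b\mathbf 1\{a\ne\bar a\}}$. List the actions with $\dagger$ first and $\bar a$ last. Repeat the following round until an action is returned.

1. Draw $U$ uniform on $[0,1]$ and independent $n^+,n^-\sim\text{Poisson}(2b)$. Let $a$ be the $U$-quantile of $\tilde\pi$.
2. If $a=\bar a$, return it.
3. Otherwise call Probe$(\omega a,j)$ $n^+$ times and Probe$(\omega\bar a,j)$ $n^-$ times. Return $a$ if all signs in the first group are $+1$ and all signs in the second are $-1$.

We have $\tilde\pi(\dagger)\ge\eta$ and $1-\tilde\pi(\bar a)\le e^{2b}(\nu+\eta)\le4\nu$. Call a move a *cut* if its first round has $U\le\eta$ and $n^+=n^-=0$. A cut has probability $\eta'$ and returns $\dagger$, whatever the configuration.

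**Algorithm 2: Probe$(\omega,j)$.**

1. Draw independently a uniform $\sigma\in[0,1]$, a horizon $\tau\sim\rho$, and a set $S\ni j$ with probability $\bar w_S/\lambda_*$.
2. Run the augmented model from $\omega^{j,\sigma}$ to the end of period $\tau$, using Move for each remaining decision. Condition the moves of module $j$ in periods $1,\dots,\tau-1$ not to be cuts.
3. Return a random sign $Y\in\{-1,+1\}$ with mean

$$\mu=\frac{\lambda_*H}{b}\,\chi_\tau\,\frac{w_S(x_{S,\tau},a_{S,\tau})}{\bar w_S}\prod_{k\in S\setminus j}s_{k,\tau}\in\big[-\tfrac12,\tfrac12\big].$$

### 3.3 Pruning

Step 2 of Probe is carried out only for the moves that can affect its output. These can be listed before any state is examined.

Call a round of Move *idle* if $U>4\nu$ or $n^++n^-=0$. An idle round returns an action without probing. Let $K$ be the sum of $n^++n^-$ over the rounds that precede the first idle one. The move needs at most $K$ probes. We reserve that many and call them its *children*.

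Within a probe, mark the smallest set of pairs (period, module) such that:

- $(\tau,k)$ is marked for every $k\in S$;
- if $(t,k)$ is marked and $t\ge1$, then so is $(t-1,k)$;
- if $(t,k)$ is marked and the probe simulates that move, then every module marked in one of its children is marked in period $t$.

Let $D$ be the set of modules marked in the probe. Its *skeleton* consists of its marks and, recursively, the skeletons of the children of its marked moves. The *size* $\Lambda$ is the sum of $|D|$ over all probes in the skeleton.

The skeleton depends on the draws $(\tau,S,U,n^\pm)$, but not on states, actions or weights. The simulator first builds the skeleton. It then executes the marked moves, and the transitions between them, in chronological order. The marking rules ensure that every entry read by a child has already been computed. They also ensure that the output depends on $\omega$ only through $z$ and the entries of the modules in $D$. From now on Move and Probe denote these pruned routines.

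## 4 Main Results

### 4.1 Exactness and Cost

In this subsection $C$ depends only on $m$ and $J$, and Assumptions 1–2 are in force.

**Lemma 4.1 (The recursion dies out).** *Every probe satisfies $\mathbb E\Lambda^3\le32m^3$. The expected cost is at most $C/\delta$ for Probe and at most $C$ for Move.*

*Proof.* See Appendix A.2. □

**Theorem 4.2 (Exact simulation in linear time).** *Move$(\omega)$ has law $p(\cdot\mid\omega)$, and Probe$(\omega,j)$ has mean $h_j(\omega)/b$. Consequently, for every $d$:*

*(a) An exact draw from $P^*(\cdot\mid x)$ takes at most $Cd$ expected operations.*

*(b) For any $x$ and any anchor $x^0$ with the same aggregate state, $V^*(x)-V^*(x^0)$ has an unbiased simulator with variance at most $Cd$ and expected cost at most $Cd/\delta$.*

*(c) Up to a term that does not depend on $x$,*

$$V^*(x)=\sum_jV_j(x_j)+\sum_D\Phi_D(x_D),\qquad\sum_D|D|^3\,\|\Phi_D\|_\infty\le Cd .$$

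*Proof.* See Appendix A.3. □

Part (c) describes what replaces additive separability when modules interact. The value function may contain terms of every order, but their weighted total is bounded per module.

### 4.2 An Unbiased Simulated Score

Let payoffs depend on $\theta\in\Theta\subset\mathbb R^{d_\theta}$. We observe $n$ independent agents for $T$ periods, which gives $N=ndT$ module decisions. We condition on the initial states and on the paths of $z$. Limits are taken along any sequence of models with $nd\to\infty$. The graph, the primitives and $\beta$ may change along the sequence.

**Assumption 3 (Regularity).** *The quantities $T,m,J$, the compact convex set $\Theta$ and its interior point $\theta_0$ are fixed. Assumptions 1–2 hold for all $\theta\in\Theta$ with the same $\eta,\nu,\bar w_S$, and $\delta$ is bounded away from zero. The functions $u_j$ and $w_S/\bar w_S$ have continuous, uniformly bounded $\theta$-derivatives of orders one to three.*

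If $\eta$ is bounded away from zero, this allows $\beta\to1$ at any speed. From here on $C$ may depend on the bounds in Assumption 3, but not on $n$ or $d$.

Index the observed decisions by $i$. Let $A_i$ be the action and $\omega_i$ the preceding configuration, with all weights equal to one. The exact average log-likelihood and its score contributions are

$$\ell_N(\theta)=\frac1N\sum_i\log p_\theta(A_i\mid\omega_i),\qquad\psi_i(\theta)=\nabla_\theta\log p_\theta(A_i\mid\omega_i).$$

**Proposition 2 (Simulated score).** *Under Assumption 3, the derivatives of $\log p_\theta(A_i\mid\omega_i)$ of orders one to three are bounded by $C$. For every $\theta$ there is a simulator $\hat\psi_i(\theta)$ of expected cost at most $C$ such that, given the data, $\mathbb E\hat\psi_i(\theta)=\psi_i(\theta)$ and $\mathbb E\|\hat\psi_i(\theta)\|^2\le C$.*

*Proof.* The simulator is constructed in Appendix A.4. □

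### 4.3 Root-N Consistency and Efficiency

**Assumption 4 (Identification).** *For some fixed $\kappa_0>0$ and all $\theta\in\Theta$, we have $\mathbb E[\ell_N(\theta_0)-\ell_N(\theta)]\ge\kappa_0\|\theta-\theta_0\|^2$.*

**Algorithm 3: The estimator.** Let $R=\lceil\log_2N\rceil$. Write $\bar\psi_i(\theta)$ for the average of $R$ fresh copies of $\hat\psi_i(\theta)$.

1. Take a grid of $R$ points in $\Theta$ whose mesh tends to zero. At each point, estimate $\ell_N$ through (4), replacing each $h_j$ by $b$ times an average of $R$ probes. Let $\theta^{(0)}$ be the best grid point.
2. Set $\hat{\mathcal I}=N^{-1}\sum_i\bar\psi_i(\theta^{(0)})\bar\psi_i(\theta^{(0)})^\top$. If this matrix is singular, use the identity.
3. For $k=1,\dots,R$, let $\theta^{(k)}$ be the projection onto $\Theta$ of $\theta^{(k-1)}+\hat{\mathcal I}^{-1}N^{-1}\sum_i\bar\psi_i(\theta^{(k-1)})$. Return $\hat\theta=\theta^{(R)}$.

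**Theorem 4.3 (Efficient estimation in nearly linear time).** *Let Assumptions 3–4 hold. Let $\tilde\theta$ maximize $\ell_N$, and put $\mathcal I_N=N^{-1}\sum_i\mathbb E[\psi_i(\theta_0)\psi_i(\theta_0)^\top]$. Algorithm 3 takes $O(N\log^2N)$ expected operations and uses the isolated solutions at $O(\log N)$ parameter values. As $nd\to\infty$,*

$$\sqrt N(\hat\theta-\tilde\theta)\xrightarrow{p}0,\qquad\sqrt N\,\mathcal I_N^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$

*The experiment is locally asymptotically normal with information $\mathcal I_N$, and $\hat\theta$ is asymptotically efficient.*

*Proof.* See Appendix B. □

The theorem includes the case $n=T=1$. Under Assumption 4, each additional module adds information, while the cost per observed decision grows only logarithmically.

## 5 The Computational Threshold

Consider a sunk-cost model with $x_j,a_j\in\{0,1\}$ and $x_j'=a_j$. Let $u_j=\log\eta$ if $a_j\ne x_j$, and $u_j=\log(1-\eta)$ otherwise. Then $V_j=0$, and an isolated module switches with probability $\eta$. On each edge of a 3-regular graph put $w_{\{j,k\}}=(\lambda/3)\mathbf 1\{a_j\ne a_k\}$.

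Assumption 1 holds with $r_j=0$ and $\nu=\delta$. Theorem 4.2 therefore gives exact simulation in linear time whenever $\lambda\le c\eta$.

**Theorem 5.1 (The threshold has the right order).** *There is an absolute constant $C_*$ with the following property. Fix rational $\eta\in(0,1/2]$ and $\beta\in[1-\eta,1)$, and let $\lambda=C_*\eta$. Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/d$ of $P^*(\cdot\mid x)$ for all 3-regular graphs and all $x$.*

*Proof.* See Appendix C. □

## 6 Conclusion

Weakly interacting logit models are free of the curse of dimensionality in both states and actions. Their optimal choices can be simulated exactly, and their parameters estimated efficiently, at nearly the cost of independent modules. The same simulator delivers any counterfactual that still satisfies Assumptions 1–2.

**Extensions.** The results have three limitations.

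*(i) The constant.* Our proof gives a very small $c$, which we have not tried to optimize. We report no numerical experiments.

*(ii) Frequent adjustment.* The upper and lower thresholds match when $\nu$ is of order $\delta$. We do not know whether $\delta^2/\nu$ can be replaced by $\delta$ in general.

*(iii) Transitions.* We take transitions as known and conditionally independent across modules. Contagion between modules is not covered.

## A Proofs for the Simulator

The *$L$-model* is the augmented model with all $w_S$ set to zero from calendar date $L$ on. Its value is zero from that date and follows from (3) by backward induction before it. Since $\beta<1$, its values and choice probabilities at any fixed date converge uniformly to $G$ and $p$ as $L\to\infty$.

### A.1 Proof of Proposition 1

It suffices to treat the $L$-model. Both statements then pass to the limit, the second by dominated convergence.

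(a) Consider configurations with $s_j=0$ in which module $j$ is of one of three types:

- (I) it has not moved;
- (II) it has moved and $s_j'=0$;
- (III) it has moved and $(a_j,s_j')=(\dagger,1)$.

We show by backward induction that $G$ depends on the entries of module $j$ only through the type.

At stage $d$, all payoffs with $S\ni j$ vanish. Type II leads to type I in the next period. In type III, the law of $x_j'$ does not depend on $x_j$. The transitions of the other modules do not involve module $j$.

A move of another module $k$ preserves the claim, because $\pi_k$ does not involve module $j$. At the move of module $j$ itself, (3) gives

$$e^{G}=\eta\,e^{G_{\rm III}}+(1-\eta)\,e^{G_{\rm II}},$$

which is free of $x_j$. This completes the induction.

The configuration $\omega^{j,0}$ has type I or II. In particular $G((\omega a)^{j,0})$ does not depend on $a$, which gives (4).

(b) Along a fixed history of states and actions, $\sigma$ enters only the payoffs. The derivative of the period-$t$ payoff is $\chi_t\sum_{S\ni j}w_S\prod_{k\in S\setminus j}s_{k,t}$, which is bounded. Differentiating the first line of (3) gives $\partial_\sigma G(\omega)=\sum_ap(a\mid\omega)\,\partial_\sigma G(\omega a)$. Differentiating the second gives the payoff derivative plus $\beta\,\mathbb E\,\partial_\sigma G$. Iterate up to date $L$ and integrate over $\sigma$. □

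### A.2 Proof of Lemma 4.1

**Step 1: Children of one move.** For one round put $M=(n^++n^-)\mathbf 1\{U\le4\nu\}$. A Poisson variable of mean $4b\le1$ has third moment at most $20b$. Hence $\mathbb EM^3\le80\nu b$, and $\Pr(M>0)\le4b\le1/8$.

In law, $K=M+\mathbf 1\{M>0\}K'$ with $K'$ an independent copy of $K$. Iterating and using Minkowski's inequality gives $\|K\|_3\le2\|M\|_3$. The event of not being a cut has probability at least $1/2$. So, with or without conditioning on it,

$$\mathbb EK^3\le1280\,\nu b=15360\,c\,\delta. \tag{7}$$

Put $\zeta=32m^3$ and $\gamma=7\zeta\cdot15360\,c\,\delta$. Fix $c$ so small that $\gamma\le\delta/4$. For example, $c=10^{-8}m^{-3}$ will do.

Truncate the skeleton at depth $q$ by giving the deepest probes no children. We prove $\mathbb E\Lambda^3\le\zeta$ by induction on $q$. Monotone convergence then removes the truncation.

At depth zero, $\Lambda\le m$. For the induction step, condition on $(\tau,S)$. Let $B_{t,k}$ be the total size of the children of move $(t,k)$, or zero if the probe has no such move. By (7), Minkowski's inequality and the induction hypothesis,

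$$7\,\mathbb EB_{t,k}^3\le\gamma.$$

**Step 2: One period.** Fix $t$. Draw an arrow from $k$ to every module marked in a child of move $(t,k)$. At most $B_{t,k}$ arrows leave $k$, and the data attached to different moves are independent. Let

$$\Pi_k=1+\sum_{k'\text{ reachable from }k}B_{t,k'},$$

where $k$ counts as reachable from itself. Put $\Pi_*=\max_k\|\Pi_k\|_3$, which is finite because $d$ is finite.

Let $\Pi'_{k'}\le\Pi_{k'}$ be the same quantity computed with vertex $k$ deleted. It is independent of the data at $k$, and

$$\Pi_k-1\le B_{t,k}+\sum_{k\to k',\,k'\ne k}(\Pi'_{k'}-1).$$

Given the data at $k$, the right side is a sum of $B_{t,k}$ terms, each equal to $1$ or to some $\Pi'_{k'}$. Hence $\mathbb E(\Pi_k-1)^3\le\Pi_*^3\,\mathbb EB_{t,k}^3$. Since $(1+y)^3\le1+7y^3$ for integers $y\ge0$, we obtain $\Pi_*^3\le1+\gamma\Pi_*^3$. That is, $\Pi_*^3\le(1-\gamma)^{-1}$.

**Step 3: All periods.** Let $D_t$ be the set of modules marked in period $t$, and $D_{\tau+1}=S$. Then $D_t$ is the set reachable from $D_{t+1}$ by the arrows of period $t$. Define

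$$W_{\tau+1}=m,\qquad W_t=W_{t+1}+\sum_{k\in D_t}B_{t,k}.$$

We have $|D_t|\le W_t$ and $\Lambda\le2W_0$. Moreover,

$$W_t\le W_{t+1}+\sum_{k\in D_{t+1}}(\Pi_k-1).$$

This is a sum of $W_{t+1}$ terms, each equal to $1$ or to some $\Pi_k$. The $\Pi_k$ are independent of the later periods, so

$$\mathbb EW_t^3\le(1-\gamma)^{-1}\,\mathbb EW_{t+1}^3. \tag{8}$$

Now average over $\tau$, using (6) and $\gamma\le\delta'/2$:

$$\mathbb E\Lambda^3\le8m^3\sum_{t\ge0}\frac{2\delta'(1-\delta')^t}{(1-\gamma)^{t+1}}=\frac{16m^3\delta'}{\delta'-\gamma}\le\zeta .$$

**Step 4: Cost.** The marked moves of a probe $o$ in the skeleton take $O(|D_o|(\tau_o+1))$ operations. Additional rounds, and merging and sorting the marked sets, take $O(\Lambda^2)$ operations in total. We have

$$|D_o|(\tau_o+1)\le|D_o|^2/\delta+\delta(\tau_o+1)^2,\qquad\sum_o|D_o|^2\le\Lambda^2.$$

There are at most $\Lambda$ probes, and each enters the skeleton before its horizon is drawn. Wald's identity and (6) therefore give $\mathbb E\sum_o(\tau_o+1)^2\le\mathbb E\Lambda\cdot\mathbb E(\tau+1)^2\le C/\delta^2$. So Probe costs $O(1/\delta)$. By (7), Move costs $O(1+\mathbb EK/\delta)=O(1)$. □

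### A.3 Proof of Theorem 4.2

**Step 1: The $L$-model.** Run the routines without pruning, but let a probe return a fair sign at once if its period $\tau$ falls at date $L$ or later. We argue by induction on the number of moves left before date $L$. Move calls Probe with one move fewer. Probe calls Move with no more moves than it has itself, and not at all if none is left. The recursion is thus finite.

Suppose the probes called by Move are correct, and write $h(a)=h_j(\omega a)$. If $n^+\sim\text{Poisson}(2b)$, then $\mathbb Ey^{n^+}=e^{-2b(1-y)}$. A proposal $a\ne\bar a$ is therefore accepted with probability $e^{h(a)-b}\,e^{-h(\bar a)-b}$. It follows that a round returns any $a$, including $\bar a$, with probability proportional to $\pi_j(a\mid x_j)e^{h(a)-h(\bar a)}$. By (4), Move is correct.

Suppose the moves called by Probe are correct. Without the conditioning, its path has the law appearing in (5). The moves of module $j$ in periods $1,\dots,t-1$ contain no cut with probability $(1-\eta')^{(t-1)^+}$, and any such cut forces $\chi_t=0$. Hence

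$$\mathbb EY=\int_0^1\sum_t\rho_t\sum_{S\ni j}\frac{\bar w_S}{\lambda_*}\cdot\frac{\lambda_*H}{b\,\bar w_S}\cdot\frac{\mathbb E_\sigma\big[\chi_tw_S\prod_{k\in S\setminus j}s_{k,t}\big]}{(1-\eta')^{(t-1)^+}}\,d\sigma=\frac{h_j(\omega)}b .$$

**Step 2: Infinite horizon.** Use the same random numbers for every $L$. By Lemma 4.1 the skeleton is almost surely finite, so all its probes end before date $L$ once $L$ is large. Unmarked moves do not affect the output. The output in Step 1 then equals that of the pruned infinite-horizon routine. Letting $L\to\infty$ proves both exactness claims.

**Step 3: Consequences.** For (a), call Move $d$ times with unit weights and apply Lemma 4.1.

For (b), let $\mathbf 1_j$ give weight one to modules $1,\dots,j$ and weight zero to the others. Telescoping at stage 0 gives

$$v(x)=G(x,\mathbf 0)+\sum_{j=1}^dh_j(x,\mathbf 1_j).$$

By Proposition 1(a), $G(x,\mathbf 0)$ does not depend on $x$. Replace each $h_j$, at $x$ and at $x^0$, by $b$ times an independent probe. The resulting variance is at most $2db^2$.

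For (c), let $Y^j$ and $D^j$ be the output and the marked set of the $j$th probe at $x$. Put $\Phi_D=b\sum_j\mathbb E[Y^j\mathbf 1\{D^j=D\}]$. This function depends on $x$ only through $x_D$, and $\sum_D|D|^3\|\Phi_D\|_\infty\le b\zeta d$. □

### A.4 Proof of Proposition 2

Fix $\theta^*\in\Theta$, and keep the reference probabilities and defaults of $\theta^*$. Represent the model at a nearby $\theta$ by the interactions $w_S(\cdot;\theta)$ and the singleton terms

$$w_{\{j\}}=u_j(\cdot;\theta)-u_j(\cdot;\theta^*).$$

Since $\bar w_{\{j\}}\ge c\delta^2$, these terms respect their bounds on a neighborhood of $\theta^*$ of fixed radius.

On this neighborhood, $\theta$ enters the routines only through the means $\mu$ of the final signs. Condition on all other random numbers. A run of Probe is then a path in a finite binary tree, with probability

$$q(\theta)=\prod_o\frac{1+Y_o\mu_o(\theta)}2 .$$

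The product is over the probes executed, including the outermost one. There are at most $\Lambda$ factors. Each lies in $[1/4,3/4]$ and has bounded derivatives. Hence $\|\nabla^kq\|\le C\Lambda^kq$ for $k\le3$.

Sum over paths and integrate, using $\mathbb E\Lambda^3\le\zeta$ for domination. This shows that $h_j$ has three derivatives bounded by $C$. It also shows that

$$\hat g=b\,Y\sum_o\frac{Y_o\nabla\mu_o}{1+Y_o\mu_o}$$

satisfies $\mathbb E\hat g=\nabla h_j$ and $\|\hat g\|\le C\Lambda$.

With unit weights, (4) reads

$$\log p_\theta(a\mid\omega)=\log P^0_j(a\mid x_j)+h_j(\omega a)-\log\sum_{a'}P_j^0(a'\mid x_j)e^{h_j(\omega a')}, \tag{9}$$

where $P_j^0$ is fixed at $\theta^*$. This gives the derivative bounds, and it gives

$$\psi_i=\nabla h_j(\omega_iA_i)-\sum_ap(a\mid\omega_i)\nabla h_j(\omega_ia).$$

Draw $A'$ by Move$(\omega_i)$. With two further independent probes, set $\hat\psi_i(\theta^*)=\hat g(\omega_iA_i)-\hat g(\omega_iA')$. This simulator is unbiased, and Lemma 4.1 bounds its cost and second moment. □

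## B Proof of Theorem 4.3

The cost bound follows from Lemma 4.1 and Proposition 2. For the rest we need a law of large numbers within a single agent.

**Lemma B.1.** *Let $\phi_i$ be either $\log p_{\theta_0}(A_i\mid\omega_i)-\log p_\theta(A_i\mid\omega_i)$ for a fixed $\theta$, or an entry of $\psi_i(\theta_0)\psi_i(\theta_0)^\top$. Then $N^{-1}\sum_i(\phi_i-\mathbb E\phi_i)\to0$ in probability.*

*Proof.* By Proposition 2, $|\phi_i|\le C$. Fix an integer $r$. Form $\hat\phi_i$ by replacing the $h_j$ in (9), or $\psi_i$, by averages of $r$ simulations, and truncating the result to $[-C,C]$. Then $\mathbb E|\hat\phi_i-\phi_i|\le Cr^{-1/2}$. It suffices to prove the claim for $\hat\phi_i$ with $r$ fixed.

Fix an agent and a period $t$, and write $\hat\phi_j$ for the term of module $j$. By Theorem 4.2 we may generate the data with Move. Let $\Xi_k$ collect the random numbers for the moves and transitions of module $k$, their descendant probes, and the auxiliary simulations in $\hat\phi_k$. The $\Xi_k$ are independent.

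Mark $j$ in period $t$, together with the modules marked by its auxiliary simulations. Then apply the marking rules to the data-generating run. This reveals the $\Xi_k$ one at a time, for $k$ in a random set $E_j$, and the revealed variables determine $\hat\phi_j$. By Lemma 4.1 and at most $T$ applications of (8), both $|E_j|$ and the number of probes involved have expectation at most a constant $C_r$.

*No module is reached often.* Choose $j$ uniformly, and add probes to the skeleton one at a time. Let $y_l(k)$ be the probability that $k$ has been met after $l$ probes, so that $y_0(k)=1/d$. Each new probe belongs to a module $k'$ that has already been met. Its set $S$ contains $k$ with probability

$$Q_{k'k}=\sum_{S\ni k,k'}\bar w_S/\lambda_*,\qquad\text{and}\qquad\sum_{k'}Q_{k'k}\le m.$$

Therefore $y_{l+1}(k)\le y_l(k)+\sum_{k'}y_l(k')Q_{k'k}$, which gives $y_l(k)\le(1+m)^l/d$. By Markov's inequality,

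$$\max_k\frac1d\sum_j\Pr(k\in E_j)\le\alpha_d:=\inf_{l\ge1}\Big\{\frac{(1+m)^l}{d}+\frac{C_r}{l}\Big\},$$

and $\alpha_d\to0$ as $d\to\infty$.

*Covariances.* Let $\Xi'$ be an independent copy of $\Xi$. Let $\Xi''$ equal $\Xi$ on $E_j(\Xi)$ and $\Xi'$ elsewhere. Because $E_j$ is revealed sequentially, $\Xi''$ has the law of $\Xi$, and $\hat\phi_j(\Xi'')=\hat\phi_j(\Xi)$. Also $\hat\phi_{j'}(\Xi'')=\hat\phi_{j'}(\Xi')$ unless $E_j(\Xi)$ meets $E_{j'}(\Xi')$. Thus

$$|\mathrm{Cov}(\hat\phi_j,\hat\phi_{j'})|\le C\sum_k\Pr(k\in E_j)\Pr(k\in E_{j'}).$$

Summing gives $\mathrm{Var}(d^{-1}\sum_j\hat\phi_j)\le CC_r\alpha_d$. Agents are independent, so the overall average has variance at most $CC_r\alpha_d/n$. This tends to zero when $nd\to\infty$. □

**Step 1: The exact likelihood.** Order the decisions chronologically within each agent. At $\theta_0$, both $\psi_i$ and $\nabla\psi_i+\psi_i\psi_i^\top$ are bounded martingale differences. Hence $\mathcal I_N=-\mathbb E\nabla^2\ell_N(\theta_0)$, and Assumption 4 places its eigenvalues in $[2\kappa_0,C]$. Lemma B.1 and the bound on third derivatives give, uniformly in $\theta$,

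$$\nabla^2\ell_N(\theta)=-\mathcal I_N+o_p(1)+O(\|\theta-\theta_0\|). \tag{10}$$

We use the following case of McLeish's [1974] theorem. If the entries of a martingale difference array are bounded by constants tending to zero, and their sum of squares converges in probability to a constant, then their sum is asymptotically normal with that variance. Put $\Delta_N=\sqrt N\,\nabla\ell_N(\theta_0)$. Apply the theorem to linear combinations of $\Delta_N$, along subsequences on which $\mathcal I_N$ converges. This gives $\mathcal I_N^{-1/2}\Delta_N\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.

By (10), for bounded $g$,

$$N\big[\ell_N(\theta_0+g/\sqrt N)-\ell_N(\theta_0)\big]=g^\top\Delta_N-\tfrac12g^\top\mathcal I_Ng+o_p(1).$$

Transitions do not depend on $\theta$, so this is local asymptotic normality.

The functions $\ell_N$ are uniformly Lipschitz. By Lemma B.1, $\ell_N(\theta)-\ell_N(\theta_0)$ is therefore within $o_p(1)$ of its mean, uniformly on $\Theta$. Assumption 4 gives $\tilde\theta\xrightarrow{p}\theta_0$. Then (10) gives

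$$\sqrt N(\tilde\theta-\theta_0)=\mathcal I_N^{-1}\Delta_N+o_p(1). \tag{11}$$

**Step 2: Starting values.** Condition on the data. By (9), the simulation errors of the likelihood terms are independent, with $L^2$ norm at most $CR^{-1/2}$. Their average has mean $O(R^{-1/2})$ and variance $O(1/N)$. By Chebyshev's inequality it is $o_p(1)$ uniformly over the $R$ grid points. Hence $\theta^{(0)}\xrightarrow{p}\theta_0$. Proposition 2 and Lemma B.1 then give $\hat{\mathcal I}=\mathcal I_N+o_p(1)$.

**Step 3: Iteration.** By (10), with probability tending to one, the map $\theta\mapsto\theta+\hat{\mathcal I}^{-1}\nabla\ell_N(\theta)$ fixes $\tilde\theta$ and is a $\tfrac12$-contraction on a ball of fixed radius around it. The simulation error $\xi_k$ in the $k$th average score satisfies $\mathbb E\|\xi_k\|^2\le C/(NR)$. So $\max_k\|\xi_k\|=o_p(1)$, and the iterates stay in the ball with probability tending to one. Consequently

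$$\|\hat\theta-\tilde\theta\|\le C2^{-R}+C\sum_{k=1}^R2^{k-R}\|\xi_k\|=O_p\big((NR)^{-1/2}\big).$$

Thus $\hat\theta$ also satisfies (11), which gives its limit law. In a locally asymptotically normal experiment, (11) is the expansion that characterizes efficient regular estimators [van der Vaart, 1998, Chapter 8]. □

## C Proof of Theorem 5.1

Let $\mathrm{cut}(a)$ count the edges with $a_j\ne a_k$, and let OPT be its maximum. Berman and Karpinski [1999] show that, on 3-regular graphs, it is NP-hard to approximate OPT within some constant factor smaller than one. Since $\mathrm{OPT}\ge3d/4$, there is an $\alpha>0$ for which it is NP-hard to find a cut of size at least $\mathrm{OPT}-\alpha d$.

Fix an initial state. Let $t$ be an independent random date with $\Pr(t=l)=(1-\beta)\beta^l$. Apply Gibbs' inequality to (2) and iterate. For every stationary policy $P$ this gives

$$(1-\beta)v(x)\ge\mathbb E_P\Big[\frac\lambda3\,\mathrm{cut}(a_t)-\mathrm{KL}\big(P(\cdot\mid x_t)\,\|\,P^0(\cdot\mid x_t)\big)\Big], \tag{12}$$

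with equality for $P=P^*$.

Fix a maximum cut $a^*$ and a number $\kappa\ge3$. Consider the following policy. A module with $x_j=a_j^*$ stays where it is. Every other module switches independently with probability $q=\min\{1,\kappa\eta\}$.

A module of the first kind contributes $-\log(1-\eta)\le2\eta$ to the divergence. A module of the second kind contributes at most $q\log(q/\eta)$. Both amounts are at most $\eta\kappa\log\kappa$.

Next, $\Pr(a_{j,t}\ne a_j^*)\le\mathbb E(1-q)^{t+1}$. This is zero if $q=1$. Otherwise it is at most $(1-\beta)/q\le1/\kappa$. Each misplaced module costs at most three edges.

The divergence under $P^*$ is nonnegative, so (12) with $\lambda=C_*\eta$ yields

$$\mathbb E_{P^*}\,\mathrm{cut}(a_t)\ge\mathrm{OPT}-\frac{3d}{\kappa}-\frac{3d\,\kappa\log\kappa}{C_*}.$$

Choose $\kappa$, and then an integer $C_*$, so that the two losses sum to at most $\alpha d/4$. By Markov's inequality, $\mathrm{cut}(a_t)\ge\mathrm{OPT}-\alpha d$ with probability at least $3/4$.

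Suppose a sampler as in the theorem exists. Use it to simulate the process to date $t$, abandoning the run if $t\ge\sqrt d$. The law of the output changes by at most $\beta^{\sqrt d}+O(d^{-1/2})$ in total variation. For large $d$ we thus find a cut of size at least $\mathrm{OPT}-\alpha d$ in polynomial time, with probability at least $2/3$. This implies NP $\subseteq$ BPP, and hence NP = RP. □
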